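\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hbe}{\widehat\beta}
\newcommand{\hF}{\widehat F}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{\Large\bf A Short Proof of the Large Sample Theory for\\ Dynamic Classification with Surrogate Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Zeng, Marder, Honig and Wang classify latent disease states by joining a hidden Markov model to a time-varying logistic regression. We give a short, self-contained proof of their main theorem, on consistency and convergence rates, together with their identifiability and oracle theorems. The proof rests on two observations. First, inverting a transition matrix carries the exact final label back to every earlier visit. This gives one inequality that implies identifiability, separation of the likelihood and invertibility of the information. Second, an error in the estimated marker distribution acts, to first order, as a shift of the logistic intercepts. No entropy bound for the sieve is needed. We work under explicit conditions of our own formulation. They include a restriction on the kernel bandwidth, and we show that the stated rate can fail without it.
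\end{abstract}

\section{Introduction}
In many studies of dementia, the true disease state is learned only at autopsy. Earlier visits supply markers and a clinical diagnosis that may be wrong. Hidden Markov models are a standard description of such misclassified labels \citep{jackson}, and density ratios allow markers to enter them without a full generative model \citep{quinn}. \citet{cai} obtain these ratios from a multinomial logistic regression with spline intercepts, normalized by a kernel estimate of the marker distribution.

Their central result, Theorem~2, states that the penalized estimator is consistent, converges at the spline rate, and estimates the regression coefficients at rate $n^{-1/2}$. It is preceded by an identifiability theorem and followed by an oracle theorem. As outlined in their Section~3, the argument uses a proof of identifiability, a bound on the complexity of the class of log-likelihoods, and a separation lemma. We know of no other proof.

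Here identifiability and separation both come from one elementary inequality (Lemma~\ref{lem:inv}), which also shows that the information is invertible. The complexity bound is replaced by a contraction inequality. Because both estimates hold on the whole sieve, consistency and the rate follow from a single comparison of criterion values. Finally, an exact identity (Lemma~\ref{lem:shift}) shows why the kernel estimate adds nothing to the limiting variance of the coefficients.

Several ideas are borrowed. Inverting a misclassification matrix is a familiar route to identifiability; see, for example, \citet{balanos}. Recovering a differential equation by integration against a test function goes back to \citet{shinbrot}. Lemma~\ref{lem:shift} is a latent-state analogue of the case-control phenomenon of \citet{prentice}. We also use localized Rademacher averages and peeling \citep{bartlett,vdvw}, the usual linearization of a kernel plug-in \citep{newey}, approximately least favorable submodels \citep{murphy,ding}, and the penalty argument of \citet{fan}.

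One qualification concerns the hypotheses. Conditions (C1)--(C10) and the detailed proofs of \citet{cai} are in a supplement that was not available to us. We prove all the conclusions of their three theorems, with one sign corrected, under conditions stated here in full. We cannot certify that their conditions imply ours. None of our conditions assumes curvature of the likelihood, nonsingular information, or smoothness of a least favorable direction.

Section~\ref{sec:method} recalls the model and the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. Appendix~\ref{app:cond} lists the conditions, and Appendix~\ref{app:proof} proves the theorems. Appendix~\ref{app:band}, which those proofs do not use, treats the bandwidth restriction.

\section{Methodology}\label{sec:method}
\subsection{The Generative-Discriminative Model}
A subject is seen at times $0=T_1<\dots<T_m\le t^*$. Write $T=(m,T_{1:m})$. Given $T$, the state $D(\cdot)$ is a Markov chain on $\{0,\dots,K\}$ with initial law $\pi$ and intensity matrix $R$. Given $T$ and $D$, the markers $X_j\in\mathbb R^p$ and the labels $Z_j$ are all independent. For $j<m$, the label $Z_j$ is drawn from row $D(T_j)$ of a stochastic matrix $\Omega$, whereas $Z_m=D(T_m)$. We observe $O=(T,X_{1:m},Z_{1:m})$.

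Let $\Upsilon$ collect the free entries of $(\pi,R,\Omega)$, and let $\theta=(\Upsilon,\alpha,\beta)$. Let $F_t$ be the true marginal law of the marker at time $t$. For any family $G=(G_t)$ of measures, write $G_tf=\int f(x,t)\,G_t(dx)$. With $\alpha_0=0$ and $\beta_0=0$, define the row vectors $q^\theta,c^\theta,g^\theta,\mu^\theta$ by
\[
q_k^\theta(x,t)=\frac{e^{\alpha_k(t)+\beta_k^\top x}}{\sum_{l=0}^K e^{\alpha_l(t)+\beta_l^\top x}},\qquad
c_k^\theta(t)=F_tq_k^\theta,\qquad g_k^\theta=\frac{q_k^\theta}{c_k^\theta},\qquad \mu^\theta(t)=\pi e^{tR}.
\]
In state $k$ at time $t$, the marker has density $g_k^\theta(\cdot,t)$ with respect to $F_t$. With $F$ and the law of $T$ held fixed, each $\theta$ thus defines a law $P_\theta$ for $O$. The data are $n$ independent draws from $P=P_{\theta^o}$, with empirical measure $\Pn$. A superscript $o$ denotes evaluation at $\theta^o$. Since $q^o$ is the true conditional law of the state given the marker, $c^o=\mu^o$. Other parameter values need not satisfy this relation.

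\subsection{The Penalized Sieve Estimator}
For a family $G$ of marker laws, put
\begin{equation}\label{eq:lik}
\mL(\theta,G)=\log\sum_{k_{1:m}:\,k_m=Z_m}\pi_{k_1}
\prod_{j=2}^m\bigl(e^{(T_j-T_{j-1})R}\bigr)_{k_{j-1}k_j}
\prod_{j=1}^{m-1}\Omega_{k_jZ_j}
\prod_{j=1}^m\frac{q^\theta_{k_j}(X_j,T_j)}{G_{T_j}q^\theta_{k_j}} .
\end{equation}
Then $\mL(\theta,F)$ is the log-likelihood of $P_\theta$. With the Epanechnikov kernel $\kappa$ and a bandwidth $a=a_n$, the unknown $F_t$ is estimated by
\[
\hF_t=\sum_{i,j}\kappa\{(t-T_{ij})/a\}\,\delta_{X_{ij}}\Big/\sum_{i,j}\kappa\{(t-T_{ij})/a\}.
\]

Let $\Theta=\mathcal Y\times\mathcal A\times\mathcal B$, where $\mathcal A$ consists of the continuous $\alpha$ with $\max_k\sup_t|\alpha_k(t)|\le M$. In the sieve $\Theta_n\subset\Theta$, each $\alpha_k$ is a spline of order $r\ge2$ with $J=J_n$ equally spaced interior knots.\footnote{\citet{cai} bound the sum of the absolute spline coefficients. If that bound were uniform in $n$, it would force $\int|\alpha_k|=O(1/J)$. We therefore bound the supremum norm.}
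Let $\beta_{(u)}\in\mathbb R^K$ hold the coefficients of marker $u$, and let $|\cdot|$ be the Euclidean norm. The estimator $\hth$ is any measurable maximizer over $\Theta_n$ of
\[
\Pn\mL(\theta,\hF)-\mP(\beta),\qquad \mP(\beta)=\sum_{u=1}^p\mP_u(|\beta_{(u)}|).
\]
The penalties may depend on $n$ and on the data.

\section{Large Sample Properties}\label{sec:theory}
Conditions (A1)--(A7) are listed in Appendix~\ref{app:cond}. The theorems are numbered as in \citet{cai}.

\begin{theorem}\label{thm:id}
Assume (A1)--(A3). Let $\theta,\theta^*\in\Theta$, and suppose that (A4) holds with $\beta^*$ in place of $\beta^o$. If $\mL(\theta,F)=\mL(\theta^*,F)$ almost surely, then $\theta=\theta^*$.
\end{theorem}

To state the rates, define
\begin{gather*}
\dist(\theta,\theta')^2=|\Upsilon-\Upsilon'|^2+\int_0^{t^*}|\alpha-\alpha'|^2dt+|\beta-\beta'|^2,\\
\sigma_n^2=\frac{\log n}{na},\qquad \tau_n=a^2+\sigma_n^2,\qquad \rho_n=J^{-s}+J^{1/2}(n^{-1/2}+\tau_n).
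\end{gather*}
Here $s$ is the smoothness of $\alpha^o$, and $J\asymp n^\nu$. Every bandwidth $a\asymp n^{-\gamma}$ with $1/4<\gamma<1/2$ has $\tau_n=o(n^{-1/2})$.

\begin{theorem}\label{thm:rate}
Assume (A1)--(A6).
\begin{enumerate}[label=(\alph*)]
\item $\dist(\hth,\theta^o)=o_p(1)$.
\item $\dist(\hth,\theta^o)=O_p(\rho_n)$. In particular, if $\tau_n=O(n^{-1/2})$, then
\[
\dist(\hth,\theta^o)=O_p\bigl(n^{-\min\{s\nu,(1-\nu)/2\}}\bigr).
\]
If in addition $1/(2s+2)\le\nu<1/2$, then $|\hbe-\beta^o|=O_p(n^{-1/2})$.
\end{enumerate}
\end{theorem}

The last range contains the optimal choice $\nu=1/(2s+1)$. Now order the markers so that $\beta^o_{(u)}\ne0$ exactly when $u\le p_0$, and split $\beta=(\beta_{[1]},\beta_{[2]})$ accordingly. Let $I_1^o$ be the Fisher information for $\beta_{[1]}$ when $\beta_{[2]}=0$ is known and $(\Upsilon,\alpha)$ is a nuisance parameter. It is the leading block of the positive definite matrix $I^o$ in \eqref{eq:eff}. Let $\mathbf b_n$ and $\Sigma_n$ be the gradient and Hessian of $\mP$ with respect to $\beta_{[1]}$ at $\beta^o$.

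\begin{theorem}\label{thm:oracle}
Assume (A1)--(A7), $\tau_n=o(n^{-1/2})$ and $1/(2s+2)<\nu<1/2$.
\begin{enumerate}[label=(\alph*)]
\item $\Pr(\hbe_{[2]}=0)\to1$.
\item $n^{1/2}(I_1^o+\Sigma_n)\{\hbe_{[1]}-\beta^o_{[1]}+(I_1^o+\Sigma_n)^{-1}\mathbf b_n\}\to N(0,I_1^o)$ in distribution.
\end{enumerate}
\end{theorem}

The lower bound on $\nu$ is weaker than the requirement $s\nu>1/2$ of \citet{cai}. They print $\mathbf b_n$ and $\Sigma_n$ with the opposite sign; the sign above is the one for a subtracted penalty, as in \citet{fan}. The two statements agree whenever $\mathbf b_n=o_p(n^{-1/2})$.

\citet{cai} suggest cubic splines with $J\asymp n^{1/9}$ and a bandwidth of order $n^{-1/5}$. Theorem~\ref{thm:rate} gives consistency and the rate $\rho_n$ for this choice. For $s=4$, the rate $\rho_n\asymp n^{-31/90}$ cannot be improved to $n^{-\min\{s\nu,(1-\nu)/2\}}=n^{-40/90}$. Some restriction on the bandwidth is therefore necessary.

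\begin{proposition}\label{prop:band}
Assume (A1)--(A6) with $r=s=4$, $\nu=1/9$ and $a\asymp n^{-1/5}$. Suppose that the law of the marker given the state does not depend on time, and that $\pi^oR^o\neq0$. Then $\Pr\{\dist(\hth,\theta^o)\ge cn^{-31/90}\}\to1$ for some $c>0$.
\end{proposition}

\section{Discussion}\label{sec:disc}
The exact final label is what makes the argument short. It removes label switching, and since $e^{tR}$ is always invertible, it determines the joint law of marker and state at every earlier visit. No rank condition on $\Omega$ is needed, and the chain may be progressive.

Like the original theorems, ours concern fixed $p$ and a global maximizer of the criterion. We do not study the convergence of the pseudo-EM iterations. Nor do we decide whether $\hbe$ keeps the rate $n^{-1/2}$ outside the tuning ranges of Theorem~\ref{thm:rate}(b).

\appendix
\section{Regularity Conditions}\label{app:cond}
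\begin{enumerate}[label=(A\arabic*)]
\item The sets $\mathcal Y$ and $\mathcal B$ are compact and convex, with $\Upsilon^o$ and $\beta^o$ in their interiors. Infeasible transitions and emissions are known, and their entries in $R$ and $\Omega$ are fixed at zero. All other transition intensities and emission probabilities, and all $\pi_k$, are positive on $\mathcal Y$.
\item The number of visits $m\ge2$ is bounded. Given $m$, the vector $T_{2:m}$ has a Lipschitz density on $\{0\le t_2\le\dots\le t_m\le t^*\}$. The mean measure $\Lambda=\E\sum_j\delta_{T_j}=\delta_0+f_T\,dt$ has $\inf_{[0,t^*]} f_T>0$.
\item The markers are bounded, and $F_0$ has a nonsingular covariance matrix. The $F_t$ have densities with respect to one finite measure, and these densities and their first two $t$-derivatives are uniformly bounded.
\item For each $t$, the functions $\exp(\beta_k^{o\top}x)$, $0\le k\le K$, are linearly independent in $L_1(F_t)$.
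\item For some integer $1\le s\le r$, each $\alpha_k^o$ is in $C^s[0,t^*]$, with $\sup_t|\alpha_k^o(t)|<M$. Also $J\asymp n^\nu$ with $0<\nu<1$, and $\tau_n\to0$.
\item Each $\mP_u$ is continuous and nonnegative, with $\mP_u(0)=0$. For $u\le p_0$ and $x_u=|\beta^o_{(u)}|$, we have $\mP_u(x_u)=o_p(1)$, $\mP_u'(x_u)=O_p(n^{-1/2})$, and $\mP_u''=o_p(1)$ uniformly on a fixed neighborhood of $x_u$.
\item For $u>p_0$ and each $C>0$, $\inf_{0<x\le Cn^{-1/2}}n^{1/2}\mP_u(x)/x\to\infty$ in probability.
\end{enumerate}

A condition such as (A4) is unavoidable. If $\sum_kz_kq_k^o=0$ almost surely under $F_t$ for some $z\neq0$, then multiplying $q^o_k$ by $1+\epsilon z_k$ changes $\alpha(t)$ but leaves every $g_k$ unchanged. Conditions (A6) and (A7) hold for the group SCAD and minimax concave penalties when $\lambda\to0$ and $n^{1/2}\lambda\to\infty$. They hold for the adaptive group lasso, with an $n^{1/2}$-consistent pilot estimator, when $n^{1/2}\lambda=O(1)$ and $n\lambda\to\infty$.

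\section{Proofs of the Theorems}\label{app:proof}
\subsection{Preliminaries}
We write $\lesssim$ for inequality up to a constant independent of $n$, $\theta$ and $O$. For a parameter or direction $v=(v_\Upsilon,v_\alpha,v_\beta)$, put
\[
v(O)=(v_\Upsilon,v_\beta,v_\alpha(T_1),\dots,v_\alpha(T_m)),\qquad
\|v\|^2=P|v(O)|^2,\qquad \|v\|_\infty=\sup_O|v(O)|.
\]
By (A2), $\|v\|^2\asymp\dist(v,0)^2+|v_\alpha(0)|^2$. Let $\mathbb H$ be the resulting Hilbert space. Let $V_n$ be the subspace, of dimension $O(J)$, in which $v_\alpha$ is a spline. An \emph{intercept direction} has $v_\Upsilon=0$ and $v_\beta=0$.

We use the following standard facts about splines \citep{deboor,devore}. A function with Lipschitz $(s-1)$th derivative, $1\le s\le r$, is uniformly within $O(J^{-s})$ of a spline. The B-splines $B_1,\dots,B_{J+r}$ are nonnegative, sum to one, and are each supported on at most $r$ knot intervals. They satisfy $B_1(0)=1$, and their Gram matrix in $L_2[0,t^*]$ has all eigenvalues of order $1/J$. Hence, for large $n$, there is $\theta_n=(\Upsilon^o,\alpha_n,\beta^o)\in\Theta_n$ such that
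\begin{equation}\label{eq:spline}
\|\theta_n-\theta^o\|_\infty\lesssim J^{-s};\qquad\text{moreover,}\quad \|v\|_\infty\lesssim J^{1/2}\dist(v,0)\quad(v\in V_n).
\end{equation}

Regard \eqref{eq:lik} as a function of $\theta(O)$ and of the denominators $G_{T_j}q_k^\theta$. \emph{Its derivatives of orders one to three are bounded uniformly in $O$.} Indeed, expand $e^{tR}=e^{-Ct}\sum_it^i(R+C\,\mathrm{Id})^i/i!$ with $C$ so large that all terms are nonnegative. Each entry is then either identically zero, or a fixed power of $t$ times a positive smooth function on $[0,t^*]\times\mathcal Y$. These powers cancel when a term of \eqref{eq:lik} is divided by its value at $(\theta^o,F)$. So $\exp\{\mL(\theta,G)-\mL(\theta^o,F)\}$ is a weighted average of functions that are bounded away from zero and have bounded derivatives.

Put $\ell_\theta=\mL(\theta,F)-\mL(\theta^o,F)$, and let dots denote directional derivatives in $\theta$. Define the score $S[v]=\dot\ell_{\theta^o}[v]$ and the information $I(v,v')=P(S[v]S[v'])$. Differentiating $\E(e^{\ell_\theta}\mid T)=1$, and then using Taylor's formula, gives
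\begin{equation}\label{eq:bartlett}
PS[v]=0,\qquad P\ddot\ell_{\theta^o}[v,v']=-I(v,v'),\qquad -P\ell_\theta\lesssim\|\theta-\theta^o\|^2 .
\end{equation}

\subsection{Technical Lemmas}
\begin{lemma}\label{lem:inv}
Fix $\theta^*$ as in Theorem~\ref{thm:id}. For $\theta\in\Theta$, let $\chi=\chi(T)$ be the $L_1$ distance between the laws of $O$ given $T$ under $\theta$ and $\theta^*$. Then $\|\theta-\theta^*\|^2\lesssim\E\chi^2$. Consequently, under (A1)--(A5),
\begin{equation}\label{eq:curv}
-P\ell_\theta\gtrsim\|\theta-\theta^o\|^2\quad(\theta\in\Theta),\qquad I(v,v)\asymp\|v\|^2\quad(v\in\mathbb H).
\end{equation}
\end{lemma}

\begin{proof}
Drop the superscript $\theta$, and use a star for quantities at $\theta^*$. Let $y_k=\mu_kg_k$, and let $|\cdot|_t$ be the $L_1(F_t)$ norm. All $\mu_k$, $c_k$ and $q_k$ are bounded away from zero. By (A3), (A4) and compactness,
\begin{equation}\label{eq:indep}
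|y^*z|_t\gtrsim|z|,\qquad |g^*z|_t\gtrsim|z|\qquad(z\in\mathbb R^{K+1},\ 0\le t\le t^*).
\end{equation}
Given $T$, the density of $(X_j,Z_m)$ is the row vector $y(\cdot,T_j)e^{(T_m-T_j)R}$. Taking marginals reduces $L_1$ distance, so
\begin{equation}\label{eq:pair}
\bigl|ye^{(T_m-T_j)R}-y^*e^{(T_m-T_j)R^*}\bigr|_{T_j}\lesssim\chi .
\end{equation}

\emph{The intensities.} The function $N(t)=y(\cdot,0)e^{tR}-y^*(\cdot,0)e^{tR^*}$ satisfies
\[
N'-NR=y^*(\cdot,0)e^{tR^*}(R-R^*).
\]
Fix a smooth probability density $\varphi$, compactly supported in an open interval where the density of $T_m$ is bounded away from zero. Take its support so short that $\Phi=\int\varphi(t) e^{tR^*}dt$ is invertible. Integration by parts gives
\[
y^*(\cdot,0)\,\Phi\,(R-R^*)=-\int(\varphi'N+\varphi NR)\,dt .
\]
By \eqref{eq:indep}, and \eqref{eq:pair} with $j=1$, we get $|R-R^*|\lesssim\E|N(T_m)|_0\lesssim\E\chi$.

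\emph{The other parameters.} Put $\bar\chi=\chi+\E\chi$ and $t=T_j$. Multiplying the vector in \eqref{eq:pair} by $e^{-(T_m-t)R}$ gives $|y-y^*|_t\lesssim\bar\chi$. Integration over $x$ gives $|\mu(t)-\mu^*(t)|\lesssim\bar\chi$, and hence $|g-g^*|_t\lesssim\bar\chi$. Since $\sum_kc_kg_k=1=\sum_kc_k^*g_k^*$,
\[
\sum_k(c_k-c_k^*)g_k^*=\sum_kc_k(g_k^*-g_k).
\]
Thus \eqref{eq:indep} gives $|c(t)-c^*(t)|\lesssim\bar\chi$, and so $|q-q^*|_t\lesssim\bar\chi$. Passing to log odds,
\[
\bigl|\alpha_k(t)-\alpha_k^*(t)+(\beta_k-\beta_k^*)^\top x\bigr|_t\lesssim\bar\chi .
\]
For $j=1$ this bounds $\beta-\beta^*$, by (A3). It then bounds $(\alpha-\alpha^*)(T_j)$ for every $j$. The bound for $\pi=\mu(0)$ has already been obtained. Finally, $(Z_1,Z_m)$ has law $\Omega^\top\mathrm{diag}(\pi)e^{T_mR}$, and inverting the last two factors bounds $\Omega-\Omega^*$. Altogether $|(\theta-\theta^*)(O)|\lesssim\bar\chi$. Square and take expectations.

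For $\theta^*=\theta^o$, Pinsker's inequality $\E\chi^2\le-2P\ell_\theta$ gives the first part of \eqref{eq:curv}. Taking $\theta=\theta^o+\epsilon v$ and $\epsilon\to0$ gives $I(v,v)\gtrsim\|v\|^2$ for continuous $v_\alpha$. Such directions are dense in $\mathbb H$, and $|S[v]|\lesssim|v(O)|$, so the second part follows.
\end{proof}

Conditions (A1)--(A5) are in force from now on.

\begin{lemma}\label{lem:emp}
Let $f_\theta(O)$ be a function of $O$ and $\theta(O)$ that is Lipschitz in $\theta(O)$, uniformly in $O$ and $n$. For each fixed $c>0$, uniformly on $\Theta_n$,
\[
|(\Pn-P)(f_\theta-f_{\theta_n})|\le c\|\theta-\theta_n\|^2+O_p(J/n).
\]
In particular, $\Pn|(\theta-\theta_n)(O)|^2\le2\|\theta-\theta_n\|^2+O_p(J/n)$.
\end{lemma}

\begin{proof}
The contraction inequality of \citet[Corollary~4]{maurer} states that, for $L$-Lipschitz functions $f_i$ and any set of vector tuples $(y_i)$,
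\[
\E\sup_y\sum_i\epsilon_if_i(y_i)\le\sqrt2L\,\E\sup_y\sum_i\boldsymbol\epsilon_i^\top y_i .
\]
Here the $\epsilon_i$ and the entries of the $\boldsymbol\epsilon_i$ are independent symmetric signs. Let $Y(x)$ be the supremum of $|(\Pn-P)(f_\theta-f_{\theta_n})|$ over $\theta\in\Theta_n$ with $\|\theta-\theta_n\|\le x$. Let $(e_l)$ be an orthonormal basis of $V_n$. Symmetrization, contraction and Cauchy--Schwarz give
\[
\E Y(x)\lesssim x\Bigl\{\sum_l\E\Bigl(\frac1n\sum_i\boldsymbol\epsilon_i^\top e_l(O_i)\Bigr)^2\Bigr\}^{1/2}\lesssim x(J/n)^{1/2}.
\]
Put $x_k=2^kC(J/n)^{1/2}$. By Markov's inequality, $Y(x_k)\le cx_k^2/4$ for all $k\ge0$, except with probability $O(1/C)$. On that event $Y(x)\le cx^2+cx_0^2$ for all $x$.
\end{proof}

For a measurable family $G$ of signed measures of uniformly bounded variation, define
\[
\mD(G)[v]=\partial_\epsilon\,\dot\mL(\theta^o,F+\epsilon G)[v]\big|_{\epsilon=0}.
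\]
This is the first-order effect on the score of an error $G$ in the marker law.

\begin{lemma}\label{lem:shift}
There is an intercept direction $\eta_G$ such that $P\mD(G)[v]=I(\eta_G,v)$ for all $v\in\mathbb H$.
\end{lemma}

\begin{proof}
By \eqref{eq:indep} with $y^o=q^o$, the matrix $(F_t(q_k^oq_l^o))_{k,l}$ has a bounded inverse. So there is a unique $\phi=\sum_l\eta_l(t)q_l^o$ with $F_t(\phi q_k^o)=G_tq_k^o$ for all $k$. Let $\eta_G$ have intercept components $\eta_k-\eta_0$. Put $\gamma^\theta_{jk}=P_\theta\{D(T_j)=k\mid O\}$ and
\[
\Psi_\theta=\sum_j\Bigl\{\sum_k\gamma_{jk}^\theta\frac{G_{T_j}q_k^\theta}{c_k^\theta(T_j)}-\phi(X_j,T_j)\Bigr\}.
\]
The double sum equals $-\partial_\epsilon\mL(\theta,F+\epsilon G)|_{\epsilon=0}$, so $\mD(G)[v]=-\dot\Psi_{\theta^o}[v]$. Along $\eta_G$, the derivative of $\log q_k$ is $\eta_k-\phi$, and that of $\log g_k$ is $G_tq_k^o/c_k^o-\phi$. Hence $\Psi_{\theta^o}=S[\eta_G]$.

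Now $\E_\theta(\gamma_{jk}^\theta\mid T)=\mu_k^\theta(T_j)$. Also $\sum_k\{G_tq_k^\theta-F_t(\phi q_k^\theta)\}$ does not depend on $\theta$, and is therefore zero. It follows that
\[
\E(e^{\ell_\theta}\Psi_\theta\mid T)=\sum_{j,k}\Bigl\{\frac{\mu_k^\theta(T_j)}{c_k^\theta(T_j)}-1\Bigr\}\bigl\{G_{T_j}q_k^\theta-F_{T_j}(\phi q_k^\theta)\bigr\}.
\]
Both factors vanish at $\theta^o$, so the derivative there is zero. Taking expectations gives $P(S[v]\Psi_{\theta^o})+P\dot\Psi_{\theta^o}[v]=0$, as required.
\end{proof}

Next let $\Delta_\theta=\mL(\theta,\hF)-\mL(\theta,F)$ and $W_n(v)=\Pn\dot\Delta_{\theta^o}[v]$.

\begin{lemma}\label{lem:kernel}
On $\Theta$, the first two derivatives of $\Delta_\theta(O_i)$ in $\theta(O_i)$ are $O(\mE(O_i))$, where $\max_i\mE(O_i)=o_p(1)$ and $\Pn\mE^2=O_p(\sigma_n^2+a^3)$. Uniformly over bounded $v$,
\[
W_n(v)=U_n(v)+O_p(\tau_n)\|v\|_\infty,
\]
where $U_n$ is linear and $\E U_n(v)^2\lesssim(n^{-1}+\tau_n^2)\|v\|^2$. The term $n^{-1}$ may be dropped if $v$ is $I$-orthogonal to all intercept directions.
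\end{lemma}

\begin{proof}
Define
\[
w_t(t')=\frac{\kappa\{(t-t')/a\}}{\int\kappa\{(t-\cdot)/a\}\,d\Lambda},\qquad
G_t^O=\sum_jw_t(T_j)(\delta_{X_j}-F_t),\qquad \bar G=PG^O .
\]
Then $w_t\lesssim1/a$, $w_0\le1$, and $\hF_t-F_t=\Pn G_t^O/\widehat w_t$ with $\widehat w_t=\Pn\sum_jw_t(T_j)$. Let $|G_t|_*$ be the supremum of $|G_tf|$, where $f$ ranges over all $q_k^\theta$ and their first two derivatives in $(\alpha(t),\beta)$. Then
\begin{equation}\label{eq:bern}
\sup_t\bigl\{|\Pn G_t^O-\bar G_t|_*+|\widehat w_t-1|\bigr\}=O_p(\sigma_n).
\end{equation}
Indeed, the summands and their variances are $O(1/a)$. They are $O(a^{-3})$-Lipschitz in $(t,\alpha(t),\beta)$, regarded as a point of a fixed compact Euclidean set. Bernstein's inequality on a grid of polynomially many points gives \eqref{eq:bern}.

By (A3), in total variation,
\begin{equation}\label{eq:bias}
\bar G_t=\zeta(t)\,\partial_tF_t+O(a^2),\qquad \zeta(t)=\int(t'-t)w_t(t')\,d\Lambda(t').
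\end{equation}
Always $|\zeta|\le a$. Moreover, $\zeta=O(a^2)$ at $t=0$, because $\Lambda$ has an atom there, and on $[a,t^*-a]$, because $\kappa$ is even and $f_T$ is Lipschitz. So $\xi(O)=\sum_j|\bar G_{T_j}|_*$ satisfies $\xi\lesssim a$ and $P\xi\lesssim a^2$. Put $\mE(O)=\sum_j|\hF_{T_j}-F_{T_j}|_*$. By \eqref{eq:bern}, $\mE\le O_p(1)(\sigma_n+\xi)$. The chain rule now proves the first assertion.

Taylor's formula gives $\dot\Delta_{\theta^o}[v]=\mD(\hF-F)[v]+O(\mE^2)\|v\|_\infty$. Also $|\mD(G)[v]|\lesssim|v(O)|\sum_j|G_{T_j}|_*$, so replacing $\widehat w_t$ by $1$ costs $O_p(\sigma_n)\mE\|v\|_\infty$. With $H(O,O')=\mD(G^{O'})[v](O)$, we obtain
\begin{equation}\label{eq:W}
W_n(v)=U_n(v)+\Pn\mD(\bar G)[v]+O_p(\sigma_n^2+a^3)\|v\|_\infty,
\end{equation}
where
\[
U_n(v)=\{P\otimes(\Pn-P)\}H+\{(\Pn-P)\otimes(\Pn-P)\}H .
\]
The middle term of \eqref{eq:W} is $O(\Pn\xi)\|v\|_\infty=O_p(a^2)\|v\|_\infty$.

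For independent $O$ and $O'$, put $\omega=\sum_{j,j'}w_{T_j}(T'_{j'})$. Then $|H|\lesssim\omega|v(O)|$ and $\omega\lesssim1/a$, while $\E(\omega\mid O)$ and $\E(\omega\mid O')$ are bounded. The second term of $U_n$ averages $n^2$ doubly centered variables of $L_2$ norm $O(\|v\|/a)$. Apart from the $n$ diagonal ones, these are uncorrelated unless they involve the same pair of subjects. Its $L_2$ norm is thus $O\{\|v\|/(na)\}$. By Cauchy--Schwarz, the first term has variance at most
\[
n^{-1}\E\{\E(H\mid O')^2\}\lesssim n^{-1}\E\{\omega|v(O)|^2\}\lesssim n^{-1}\|v\|^2 .
\]
If $v$ is $I$-orthogonal to the intercept directions, then $\E(H\mid O')=0$ by Lemma~\ref{lem:shift}, and the first term vanishes.
\end{proof}

The last lemma is needed only for the assertions about $\hbe$. By \eqref{eq:curv}, $I$ is an equivalent inner product on $\mathbb H$. From each coordinate direction of $\beta$, subtract its $I$-projection on $\{v:v_\beta=0\}$. Call the resulting vector of directions $h$. Then
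\begin{equation}\label{eq:eff}
I^o=P(S[h]S[h]^\top)\ \text{is positive definite},\qquad I(h,v)=I^ov_\beta\quad(v\in\mathbb H).
\end{equation}

\begin{lemma}\label{lem:lfd}
The directions $h$ are bounded. There are directions $h_n$ in $V_n$, with the same $\beta$-components, such that $\|h_n\|_\infty\lesssim1$, $\|h_n-h\|\to0$, and
\[
|I(h_n-h,\theta-\theta^o)|\lesssim(\|\theta-\theta^o\|+J^{-s})/J\qquad(\theta\in\Theta_n).
\]
\end{lemma}

\begin{proof}
Let $L=e^{\mL(\theta,F)}$, and let $\nabla$ be the gradient in $\theta(O)$ at $\theta^o$. Given $T$, the information matrix is the integral of $\nabla L\nabla L^\top/L$ against $\prod_jF_{T_j}$ and counting measure on the labels. It is Lipschitz in the visit times, because $L$, $\nabla L$ and $F_t$ are, and because $(y,x)\mapsto yy^\top/x$ is Lipschitz on the cone $|y|\le Cx$. Integrating out visit times preserves this property, by (A2). Hence, for every intercept direction $e$ with $e_\alpha(0)=0$,
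\begin{equation}\label{eq:fred}
\begin{split}
I(e,v)&=\int_0^{t^*}e_\alpha^\top(Av_\alpha+\mK v)\,dt,\\
\mK v(t)&=C_0(t)\,(v_\Upsilon,v_\beta,v_\alpha(0))+\int_0^{t^*}C_1(t,t')v_\alpha(t')\,dt' .
\end{split}
\end{equation}
The matrices $A$ and $C_0$ are Lipschitz. The kernel $C_1$ is bounded, and Lipschitz on each side of the diagonal. In particular, $\sup|\mK v|\lesssim\|v\|$, and $\mK v$ is Lipschitz when $v$ is bounded. Applying \eqref{eq:curv} to constant vectors on shrinking intervals shows that $A(t)$ is uniformly positive definite.

Treat each direction in $h$ separately. By \eqref{eq:eff} and \eqref{eq:fred}, we may take $h_\alpha=-A^{-1}\mK h$ on $(0,t^*]$. So $h_\alpha$ is bounded, and therefore Lipschitz, on $(0,t^*]$. Choose a spline $\bar h$ within $O(1/J)$ of it there.

It remains to allow for a jump of $h_\alpha$ at $0$. Let $Q$ be the inverse of the B-spline Gram matrix, and put $\psi=\sum_lQ_{1l}B_l/Q_{11}$. Then $\psi(0)=1$, $Q_{11}\asymp J$, and $\int\psi f=f(0)/Q_{11}$ for every spline $f$. The inverse $Q$ of a positive definite band matrix satisfies $|Q_{il}|\le C\|Q\|_{\rm op}e^{-c|i-l|}$, where $C,c>0$ depend only on the band width and a bound on the condition number \citep{demko}. Hence $|\psi(t)|\lesssim e^{-c'Jt}$ for some $c'>0$. In particular, $\int|\psi|$ and $\sup|t\psi(t)|$ are $O(1/J)$.

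Obtain $h_n$ from $h$ by replacing $h_\alpha$ with $\bar h+z\psi$, where $z=h_\alpha(0)-\bar h(0)$. Then $h_n-h$ is an intercept direction that vanishes at $0$ and equals $z\psi+O(1/J)$ elsewhere. This gives the two norm bounds. By \eqref{eq:fred},
\[
I(h_n-h,v)=z^\top A(0)\int\psi v_\alpha\,dt+O(\|v\|/J).
\]
For $v=\theta-\theta^o$, the integral equals $(\alpha-\alpha_n)(0)/Q_{11}+O(J^{-s-1})$, which proves the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}
Equal likelihoods give $\chi=0$, so $\|\theta-\theta^*\|=0$ by Lemma~\ref{lem:inv}. The intercepts are continuous, so $\theta=\theta^*$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
Condition (A6) implies that, uniformly on $\mathcal B$,
\begin{equation}\label{eq:pen}
\mP(\beta^o)-\mP(\beta)\le O_p(n^{-1/2})|\beta-\beta^o|+o_p(1)|\beta-\beta^o|^2 .
\end{equation}
On a fixed neighborhood of $\beta^o$, this is Taylor's formula for the groups $u\le p_0$. Outside it, use $\mP\ge0$ and $\mP(\beta^o)=o_p(1)$.

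\emph{Consistency and the overall rate.} Put $v=\hth-\theta_n$. By \eqref{eq:spline}--\eqref{eq:curv} and Lemmas~\ref{lem:emp} and~\ref{lem:kernel}, there is $c>0$ such that
\begin{align*}
P(\ell_{\hth}-\ell_{\theta_n})&\le-2c\|v\|^2+O(J^{-2s}),\\
(\Pn-P)(\ell_{\hth}-\ell_{\theta_n})&\le c\|v\|^2+O_p(J/n),\\
\Pn(\Delta_{\hth}-\Delta_{\theta_n})&\le W_n(v)+o_p(1)(\|v\|^2+J/n+J^{-2s}).
\end{align*}
By the definition of $\hth$, the left sides sum to at least $\mP(\hbe)-\mP(\beta^o)$. With \eqref{eq:pen}, this gives
\[
\{c/2-o_p(1)\}\|v\|^2\le W_n(v)+O_p(J^{-2s}+J/n).
\]
Since $|W_n(v)|\lesssim\max_i\mE(O_i)=o_p(1)$, part (a) follows. For an orthonormal basis $(e_l)$ of $V_n$, Lemma~\ref{lem:kernel} and \eqref{eq:spline} also give
\[
|W_n(v)|\le\Bigl[\Bigl\{\sum_lU_n(e_l)^2\Bigr\}^{1/2}+O_p(J^{1/2}\tau_n)\Bigr]\|v\|=O_p(\rho_n)\|v\| .
\]
Hence $\|\hth-\theta^o\|=O_p(\rho_n)$, which proves the rates for $\dist$.

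\emph{Expansion of the score.} Let $v_n\in V_n$ be nonrandom with $\|v_n\|_\infty\lesssim1$. Uniformly on $\Theta_n$,
\begin{equation}\label{eq:score}
\begin{split}
\Pn\dot\mL(\theta,\hF)[v_n]={}&\Pn S[v_n]-I(v_n,\theta-\theta^o)+W_n(v_n)\\
&+O_p(1)\bigl(\|\theta-\theta^o\|^2+\rho_n^2+\sigma_n^2+a^3\bigr).
\end{split}
\end{equation}
To see this, expand $\dot\ell_\theta$ to first order at $\theta^o$, and replace $\dot\Delta_\theta$ by $\dot\Delta_{\theta^o}$. The error is $O\{\Pn|(\theta-\theta^o)(O)|^2+\Pn\mE^2\}$, which Lemmas~\ref{lem:emp} and~\ref{lem:kernel} bound. By \eqref{eq:bartlett}, only $(\Pn-P)\ddot\ell_{\theta^o}[v_n,\theta-\theta^o]$ remains. At $\theta_n$ it is $O_p(n^{-1/2}J^{-s})$ by Chebyshev's inequality, and Lemma~\ref{lem:emp} bounds its increment from $\theta_n$ to $\theta$.

\emph{The rate for $\hbe$.} Now let $\tau_n=O(n^{-1/2})$ and $1/(2s+2)\le\nu<1/2$. On the ball $|b-\beta^o|\le|\hbe-\beta^o|+\rho_n$, define
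\[
\theta_b=\hth+(b-\hbe)^\top h_n,\qquad \mathbb M_n(b)=\Pn\mL(\theta_b,\hF).
\]
The $\beta$-component of $\theta_b$ is $b$. Uniformly on the ball, $\|\theta_b-\theta^o\|=O_p(\rho_n)$, and $\|\theta_b-\theta^o\|_\infty=O_p(J^{1/2}\rho_n)=o_p(1)$ by \eqref{eq:spline}. With probability tending to one, all $\theta_b$ therefore lie in $\Theta_n$, and $\hbe$ maximizes $\mathbb M_n-\mP$ on the ball.

Apply \eqref{eq:score} to $h_n$. Chebyshev's inequality gives $\Pn S[h_n-h]=o_p(n^{-1/2})$. Since $h$ is $I$-orthogonal to the intercept directions, Lemma~\ref{lem:kernel} gives
\[
W_n(h_n)=U_n(h)+U_n(h_n-h)+O_p(\tau_n)=O_p(\tau_n)+o_p(n^{-1/2}).
\]
Also $\rho_n^2+\rho_n/J\lesssim J^{-s-1}+o(n^{-1/2})$. So \eqref{eq:eff} and Lemma~\ref{lem:lfd} give, uniformly on the ball,
\begin{equation}\label{eq:grad}
\nabla\mathbb M_n(b)=\Pn S[h]-I^o(b-\beta^o)+O_p(\tau_n+J^{-s-1})+o_p(n^{-1/2}).
\end{equation}
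Every term on the right other than $I^o(b-\beta^o)$ is $O_p(n^{-1/2})$. Integrate from $\beta^o$ to $\hbe$, and use \eqref{eq:pen} and the maximizing property of $\hbe$. For some $c>0$,
\[
0\le O_p(n^{-1/2})|\hbe-\beta^o|-\{c-o_p(1)\}|\hbe-\beta^o|^2 .
\]
Thus $|\hbe-\beta^o|=O_p(n^{-1/2})$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}
By \eqref{eq:grad}, $\nabla\mathbb M_n=O_p(n^{-1/2})$ on the segment from $(\hbe_{[1]},0)$ to $\hbe$, which lies in the ball. Comparing its endpoints gives
\[
\sum_{u>p_0}\mP_u(|\hbe_{(u)}|)\le O_p(n^{-1/2})\sum_{u>p_0}|\hbe_{(u)}| .
\]
Since $\hbe_{[2]}=O_p(n^{-1/2})$, condition (A7) forces $\hbe_{[2]}=0$ with probability tending to one. This proves (a).

The remainder in \eqref{eq:grad} is now $o_p(n^{-1/2})$. On the event $\hbe_{[2]}=0$, the first-order condition for $\beta_{[1]}$ and (A6) give
\[
(I_1^o+\Sigma_n)(\hbe_{[1]}-\beta^o_{[1]})+\mathbf b_n=\Pn S[h]_{[1]}+o_p(n^{-1/2}).
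\]
The vector $S[h]_{[1]}$ has mean zero and covariance $I_1^o$, so the central limit theorem proves (b). \qed

\section{Proof of Proposition~\ref{prop:band}}\label{app:band}
Here $\rho_n\asymp J^{1/2}a^2$ and $aJ\to0$. Since the state-specific marker laws are constant in time,
\[
\partial_tF_t=\sum_k(\log\mu_k^o)'(t)\,q_k^oF_t .
\]
By \eqref{eq:bias} and the construction in Lemma~\ref{lem:shift}, the intercept of $\eta_{\bar G}$ is $\zeta(t)z(t)+O(a^2)$, where $z_k=\{\log(\mu_k^o/\mu_0^o)\}'$. If $z(t^*)=0$, then all $(\log\mu_k^o)'(t^*)$ are equal. They must then vanish, because $\sum_k\mu_k^o=1$, and this gives $\pi^oR^o=0$. Hence $z(t^*)\neq0$.

Let $v_n$ be the intercept direction $z(t^*)B_{J+4}$. The last B-spline has support of length $O(1/J)$ and tends to one uniformly on $[t^*-a,t^*]$. Also $\sup|\mK\eta_{\bar G}|\lesssim a^2$, since $\int|\zeta|\,d\Lambda\lesssim a^2$. So \eqref{eq:fred} gives
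\[
I(v_n,\eta_{\bar G})=z(t^*)^\top A(t^*)z(t^*)\int_{t^*-a}^{t^*}\zeta(t)\,dt+o(a^2).
\]
For $0\le y<1$, we have $\zeta(t^*-ay)/a\to\int_{-1}^yx\kappa(x)\,dx/\int_{-1}^y\kappa(x)\,dx<0$. By bounded convergence, $|I(v_n,\eta_{\bar G})|\asymp a^2$.

Since $J^{1/2}\rho_n\to0$, the estimator is interior to $\Theta_n$ with probability tending to one. The penalty does not involve $\alpha$, so the left side of \eqref{eq:score} then vanishes at $\hth$. The terms $\Pn S[v_n]$, $U_n(v_n)$ and $(\Pn-P)\mD(\bar G)[v_n]$ are $o_p(a^2)$, because $n^{-1/2}=o(a^2)$ and $\|v_n\|\to0$. So are the remainders in \eqref{eq:W} and \eqref{eq:score}. Lemma~\ref{lem:shift} therefore gives
\[
I(v_n,\hth-\theta^o)=I(v_n,\eta_{\bar G})+o_p(a^2).
\]
On the other hand, by \eqref{eq:fred} and \eqref{eq:spline},
\[
|I(v_n,\hth-\theta^o)|\lesssim J^{-1}\|\hth-\theta^o\|_\infty\lesssim J^{-1/2}\{\dist(\hth,\theta^o)+J^{-4}\}.
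\]
Since $J^{1/2}a^2\asymp n^{-31/90}$ and $J^{-4}\asymp n^{-40/90}$, the result follows. \qed

\end{document}
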